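# Byzantine-Resilient Decentralized Parallel Reinforcement Learning by Policy Merging

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In parallel reinforcement learning (RL), agents act in copies of one environment but start from different state distributions. Together they may cover a good policy that an isolated agent needs exponentially many episodes to find. Robust aggregation can destroy this benefit, because the only agent that knows a region looks like an attacker. We prove that the benefit can be kept against any number of Byzantine agents. Take any class of environments that a single learner can solve from a covering reset distribution. Then each honest agent can compete, to any accuracy, with every policy covered by the pooled start distributions of the honest agents. No honest majority, overlap or bound on heterogeneity is needed. We also determine the price of decentralization. Every network and fault model has a combinatorial *ambiguity* $\Lambda$, such that $\Lambda$ times polynomially many episodes suffice and $\Omega(\Lambda)$ episodes are necessary. With $f$ Byzantine agents, $\Lambda\le f+1$ on $(f+1)$-connected networks, whereas $\Lambda=2^f$ on a network of degree four whose honest agents always stay connected. Finally, if $N$ well-connected agents must output one common policy, the smallest achievable loss is of order $f/N$.**

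*Index Terms*—**Parallel reinforcement learning, policy gradient, Byzantine-resilience, coverage, sample complexity.**

## I. Introduction

Policy gradient methods are poor explorers. Their global guarantees require episodes to start from a distribution that covers the states visited by a good policy [2]–[5]. Without such a distribution, learning can take exponentially many episodes even when the policy class is closed under policy improvement [6].

Parallel RL offers a remedy. In the model of [1], agents on a peer-to-peer network interact with copies of one Markov decision process (MDP), and each has its own initial state distribution. Consider vehicles based in different districts of a city. Their starting points may jointly cover a long route, although no vehicle covers it alone. Cooperation then turns an intractable task into a tractable one.

Byzantine agents, which send arbitrary messages, put this gain at risk. The defense in [1] is the coordinate trimmed mean (CTM). Its analysis bounds the gradient norm by a constant that does not vanish and that grows with the heterogeneity of the agents. The difficulty is basic: an agent that alone covers a region sends unusual messages, and robust aggregation removes unusual messages. It is therefore natural to ask whether, and on which networks, the pooled coverage of the honest agents can still be used under attack.

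This paper answers the question. First, we replace aggregation by *policy merging*. An agent uses a received policy only to travel to new states, and learns from its own rewards there. We prove that the best value held by any honest agent, taken state by state, improves as in approximate value iteration. Every honest agent then competes with every covered policy (Theorems 1 and 2). The reduction is black-box. It needs only that the problem be solvable by one learner that has the pooled distribution and faces no attack, a condition that is also necessary. We give a policy gradient implementation as well.

Second, we characterize the role of the topology. For every network and fault model, the worst-case number of episodes equals the ambiguity $\Lambda$ up to polynomial factors in the other parameters (Theorems 2 and 4). In particular, connectivity of the honest agents does not suffice for efficient learning.

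Third, we study the common policy sought in [1]. Agreement forces a loss of order $f/N$. On networks that support Byzantine broadcast we attain this order, with a constant that depends on neither coverage nor heterogeneity (Theorem 3 and Proposition 4).

Section II reviews earlier work, and Section III constructs merging rules. Section IV presents and analyzes the decentralized algorithm. Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

Byzantine-resilient policy gradient is studied with a server in [7], [8] and without one in [9]. These works assume a common initial distribution and an honest majority, and their gain is a reduction of variance. The work of [1] allows different initial distributions and sparse networks, at the cost of an error floor. Tabular problems are treated in [10], [11]. The offline guarantee of [10] permits uneven coverage, but regards a state-action pair as uncovered unless $2f+1$ honest agents have data on it. Without attacks, [12] shows that collective coverage suffices in tabular offline RL. In contrast, we allow attacks and arbitrarily large state spaces, and one honest agent per region is enough.

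A second line of work lets each agent judge advice by its own experience. This tolerates many adversaries in prediction and classification [13], [14], and it is used to screen neighbors in decentralized training [15]. The closest work is [16], which treats identical bandits on any connected honest graph and asks about an extension to RL. There, every agent can test every recommendation. In our setting a relaying agent may be unable to test anything, and this is why the topology matters. The error floor for a common model under heterogeneity is known in optimization [17], and our version uses the same indistinguishability argument.

Our merging rules build on single-agent RL. Learning from a reset distribution goes back to [2], [3], and closure under policy improvement is the condition used in [5]. Guide policies are used for roll-ins in [18], [19]. The statewise maximum of several value functions serves as a benchmark in [20], [21], where the policies are given in advance. We iterate such a benchmark across untrusted agents, and show that this recovers the guarantee of a reset distribution that no agent possesses.

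The network results use general fault models [22], disjoint paths [23], the covering argument of [24], and a graph folding in the style of [25]. Our hard instances are combination locks with rich observations, as in [6], [26]. We are not aware of an earlier result that retains pooled coverage under Byzantine attacks beyond the tabular case, or that characterizes the networks on which this is possible.

## III. Policy Merging

### A. Problem Statement

Consider an MDP $\langle\mathcal S,\mathcal A,r,P,\gamma\rangle$ with $A=|\mathcal A|\ge2$ actions and rewards $r(s,a)\in[0,1]$. The state space is finite, but its size enters none of our upper bounds. Write $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. The value of $\pi$ started at $s$ is $V^\pi(s)\in[0,H]$. For a state distribution $\rho$, let

$$J_\rho(\pi)=\mathbb E_{s\sim\rho}V^\pi(s),\qquad d^\pi_\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s\mid s_0\sim\rho).$$

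In an *episode from $\rho$*, an agent draws $s_0\sim\rho$ and acts until it chooses to stop. One such episode can simulate an episode from $d^\pi_\rho$: follow $\pi$, and end this *roll-in* with probability $1-\gamma$ before each action.

Define the *shortfall* of $\hat\pi$ against $\pi$ by

$$\Delta_\rho(\pi,\hat\pi)=\mathbb E_{s\sim\rho}\big[V^\pi(s)-V^{\hat\pi}(s)\big]_+ .\tag{1}$$

It satisfies the triangle inequality. Gains at some states cannot offset losses at others.

*Definition 1:* A *merging rule with accuracy $\eta$* takes any two policies $\pi,\pi'$ and episodes from any distribution $\rho$. It returns a policy $\hat\pi$ with $\mathbb E\Delta_\rho(\pi,\hat\pi)\le\eta$ and $\mathbb E\Delta_\rho(\pi',\hat\pi)\le\eta$.

Selecting the policy with the larger return is not a merging rule, since the other policy may be better on part of the support of $\rho$.

### B. Two Merging Rules

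The first rule calls an arbitrary single-agent learner that can start episodes from $\rho$ and from a reset distribution. Set $\pi_0=\pi$. For $t=0,\dots,T-1$, let $\pi_{t+1}$ be the output of the learner with reset distribution

$$\mu_t=\tfrac13\big(d^\pi_\rho+d^{\pi'}_\rho+d^{\pi_t}_\rho\big).\tag{2}$$

Return $\pi_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

The second rule is one run of policy gradient. Let $\pi_\theta$ be continuously differentiable in $\theta\in\Theta$, where $\Theta\subset\mathbb R^D$ is convex and compact with diameter $R$. Given a gradient estimate $\hat g^t$, we use the conditional gradient step

$$\theta^{t+1}=(1-\alpha)\theta^t+\alpha y^t,\qquad y^t\in\arg\max_{y\in\Theta}\langle\hat g^t,y\rangle,\qquad\alpha=1/\sqrt T.\tag{3}$$

**Algorithm 1** Merging by Policy Gradient

> **Input:** Policies $\pi,\pi'$, episodes from $\rho$, and $\theta^0\in\Theta$.
> Let $\nu=\frac12(d^\pi_\rho+d^{\pi'}_\rho)$.
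> **for** $t=0,\dots,T-1$ **do**
> &emsp;Average $T$ independent estimates of $\nabla J_\nu(\pi_{\theta^t})$ to obtain $\hat g^t$.
> &emsp;Compute $\theta^{t+1}$ by (3).
> **end for**
> **Return** $\pi_{\theta^t}$ for a uniformly random $t\in\{0,\dots,T-1\}$.

### C. Convergence Analysis

The first rule needs only the following assumption.

*Assumption 1:* The MDP belongs to a class that has a *reset learner*. For every MDP in the class, all $\rho,\mu$, and all $C\ge1$ and $\varepsilon>0$, this learner uses at most $n_0(C,\varepsilon)$ episodes from $\rho$ and $\mu$. Its output satisfies $\mathbb EJ_\rho(\hat\pi)\ge J_\rho(\pi)-\varepsilon$ for every policy $\pi$ with $d^\pi_\rho\le C\mu$.

*Proposition 1:* Under Assumption 1, run the first rule with $T=\lceil2H/\eta\rceil$ and learner parameters $(3,\eta/2)$. It is a merging rule with accuracy $\eta$, and it uses at most $\lceil2H/\eta\rceil\,n_0(3,\eta/2)$ episodes.

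For Algorithm 1 we use two other assumptions in place of Assumption 1. Let $Q^\theta$ be the action-value function of $\pi_\theta$, and let $g_\theta(s)=\max_aQ^\theta(s,a)-V^{\pi_\theta}(s)\ge0$.

*Assumption 2:* For every $\nu$, the gradient $\nabla J_\nu(\pi_\theta)$ is $L$-Lipschitz in $\theta$. One episode from $\nu$ yields an unbiased estimate of it with norm at most $G$.

*Assumption 3:* For every $\theta\in\Theta$ there is $\theta^+\in\Theta$ such that, for all $s$,

$$\sum_a\langle\nabla\pi_\theta(a|s),\theta^+-\theta\rangle\,Q^\theta(s,a)\ge g_\theta(s)-\varepsilon_0.\tag{4}$$

Assumption 2 is the counterpart of [1, Propositions 1 and 2]. Assumption 3 is a first-order form of closure under policy improvement. When $\pi_\theta$ is affine in $\theta$ and $\varepsilon_0=0$, it says that the class contains a greedy policy for each $Q^\theta$. Set $B=H+RG+LR^2/2$.

*Lemma 1:* Under Assumptions 2 and 3, suppose that (3) is run with $\mathbb E\|\hat g^t-\nabla J_\nu(\pi_{\theta^t})\|\le G/\sqrt T+b$ for all $t$. Then

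$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathbb E_{s\sim\nu}\,g_{\theta^t}(s)\le\frac B{\sqrt T}+Rb+H\varepsilon_0.\tag{5}$$

*Proposition 2:* Under Assumptions 2 and 3, Algorithm 1 uses $T^2$ episodes and is a merging rule with accuracy $2HB/\sqrt T+2H^2\varepsilon_0$.

*Remark:* The input policies are arbitrary and need not belong to the parameterized class. An attacker who chooses one of them can waste a constant share of the roll-ins, but cannot falsify any reward. The proofs are in Appendix A.

## IV. Byzantine-Resilient Decentralized Parallel Reinforcement Learning

### A. Problem Statement

There are $N$ agents on an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. Agent $i$ draws episodes from an unknown distribution $\rho_i$ in its own copy of the MDP. Write $J_i=J_{\rho_i}$ and $J_i^*=\max_\pi J_i(\pi)$. Communication is synchronous and takes place along edges, without signatures.

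A *fault model* is a family $\mathfrak H$ of sets of agents, each inducing a connected subgraph. The honest set $\mathcal H$ is an unknown member of $\mathfrak H$, and all other agents are Byzantine. They may collude, know the MDP and the entire past, and send different messages to different neighbors. They cannot foresee future samples.

Each honest agent outputs its own policy. Our benchmark is any policy $\pi$ with *pooled coverage* $C\ge1$ for agent $i$, meaning that

$$d^\pi_{\rho_i}\le C\sum_{j\in\mathcal H}w_j\rho_j\quad\text{for some probability vector }w\text{ on }\mathcal H.\tag{6}$$

These are the policies with which a reset learner would compete if it knew $\mathcal H$ and $w$ and controlled all honest agents.

### B. Byzantine-Resilient Decentralized Parallel Policy Merging (BRDP-PM)

For a list $\mathcal L$ of policies, define $\mathrm{Tour}_\rho(\mathcal L)$ as follows. Place the policies at the leaves of a balanced binary tree. At each internal node, merge the two children using fresh episodes from $\rho$. Return the policy at the root.

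Let $\sigma_i$ be the distribution of the state reached from $\rho_i$ by one uniformly random action. Agent $i$ can simulate episodes from $\sigma_i$. Let $a\circ\pi$ be the policy that takes action $a$ and then starts $\pi$ afresh. Each iteration has a neighbor merging step and a local improvement step:

$$\pi_i^{k+\frac12}=\mathrm{Tour}_{\sigma_i}(\mathcal L_i^k),\qquad\pi_i^{k+1}=\mathrm{Tour}_{\rho_i}\big(\{a\circ\pi_i^{k+\frac12}:a\in\mathcal A\}\big).\tag{7}$$

**Algorithm 2** BRDP-PM, at honest agent $i$

> **Initialize:** Any policy $\pi_i^0$.
> **for** $k=0,\dots,K-1$ **do**
> &emsp;Send $\pi_i^k$, either to the neighbors only or through the relay of Section IV-D.
> &emsp;Let $\mathcal L_i^k$ consist of $\pi_i^k$ and the policies obtained.
> &emsp;Compute $\pi_i^{k+1}$ by (7).
> **end for**
> **Return** $\pi_i^K$.

Missing or malformed messages are replaced by a default policy. With Algorithm 1 as the merging rule, every policy sent is a parameter vector in $\Theta$.

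### C. Convergence Analysis

Suppose that every list has at most $m$ entries. For honest $i$, let $\mathcal D_i\subseteq\mathcal H$ be a fixed set, containing $i$, such that $\pi_j^k\in\mathcal L_i^k$ for all $j\in\mathcal D_i$ and all $k$. Let $\bar d=\max_i|\mathcal D_i|$. Without relaying, $\mathcal D_i$ consists of $i$ and its honest neighbors. Write $V_i^k$ for the value function of $\pi_i^k$, and set

$$\beta=A\big(\bar d\lceil\log_2m\rceil+\lceil\log_2A\rceil\big)\eta.$$

*Lemma 2:* Let the merging rule have accuracy $\eta$. For every honest $i$ and every $k$, there is a random function $e_i^k\ge0$ with $\mathbb E\,\mathbb E_{s\sim\rho_i}e_i^k(s)\le\beta$ such that, for all $s$ and $a$,

$$V_i^{k+1}(s)\ge r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{j\in\mathcal D_i}V_j^k(s')-e_i^k(s).\tag{8}$$

*Remark:* This is a Bellman inequality in which the Byzantine agents appear only through $\log m$. The maximum lies inside the sum, so a different agent may be responsible for each next state. This motivates the following definition.

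*Definition 2:* A policy $\pi$ is *$C$-covered for $i$*, where $C\ge1$, if the following holds. Along a trajectory of $\pi$ from $\rho_i$, one can choose agents $j_0=i$ and $j_t\in\mathcal D_{j_{t-1}}$, possibly at random and using the history up to $s_t$, so that

$$(1-\gamma)\sum_{t\ge1}\gamma^t\,\mathbb P(s_t=s,\,j_t=j)\le Cw_j\rho_j(s)\quad\text{for all }s,j,\tag{9}$$

where $w$ is some probability vector on $\mathcal H$.

If all $\mathcal D_j$ equal $\mathcal H$, then (6) implies (9): choose $j_t=j$ with probability proportional to $w_j\rho_j(s_t)$. Without relaying, (9) says that consecutive parts of a route are covered by neighboring honest agents.

*Theorem 1:* Let the merging rule have accuracy $\eta$. Under any attack, for every honest $i$ and every policy $\pi$ that is $C$-covered for $i$,

$$J_i(\pi)-\mathbb EJ_i(\pi_i^K)\le H\gamma^K+KHC\beta.\tag{10}$$

Each agent performs at most $K(m+A)$ merges.

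*Remark:* The bound contains no heterogeneity term and no fraction of Byzantine agents. Without relaying, $m$ and $\bar d$ are at most the maximum degree plus one. The cost is then independent of the size and diameter of the network, and the agents need to know neither $\mathcal G$ nor $\mathfrak H$. Lemma 2 and Theorem 1 are proved in Appendix B.

### D. The Ambiguity of a Network

To use (6) in full, policies must travel through agents that cannot test them. From now on, $\mathcal G$ and $\mathfrak H$ are known to the agents.

*Definition 3:* Fix an agent $i$ and a subfamily $\mathfrak F\subseteq\mathfrak H$ whose members contain $i$. On the pairs $(v,F)$ with $v\in F\in\mathfrak F$, let $\sim$ be the smallest equivalence relation such that:

1. $(i,F)\sim(i,F')$ for all $F,F'\in\mathfrak F$;
2. if $(u,F)\sim(u,F')$ and $v\in F\cap F'$ is a neighbor of $u$, then $(v,F)\sim(v,F')$.

The class $[v,F]$ is called a *copy* of $v$. The *ambiguity* $\Lambda=\Lambda(\mathcal G,\mathfrak H)$ is the largest number of copies of one agent, over all $i$ and $\mathfrak F$.

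Informally, $\Lambda$ counts the versions of a remote agent that can all look honest to $i$ at once. Clearly $\Lambda\le|\mathfrak H|\le2^N$.

*Lemma 3:* There is a deterministic relay protocol, using no episodes, after which every honest agent holds at most $\Lambda$ candidates for the message of each agent $j$. If $j$ is honest, its true message is among them.

*Proposition 3:* The following hold.

1. On a complete graph, $\Lambda=1$ for every fault model.
2. If at most $f$ agents are Byzantine and $\mathcal G$ is $\kappa$-connected with $\kappa>f$, then $\Lambda\le\kappa/(\kappa-f)\le f+1$.
3. Let a *ladder* have levels $0,\dots,f+1$, with one agent at each end level and two agents at every other level. Join all agents at consecutive levels, and let exactly one agent of each inner level be Byzantine. Then $\Lambda=2^f$.

Lemma 3 and Proposition 3 are proved in Appendix C. Combining the relay with Theorem 1 gives our main upper bound.

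*Theorem 2:* Let $\varepsilon\in(0,1)$ and $C\ge1$. Run Algorithm 2 with the relay of Lemma 3 and with

$$K=\Big\lceil H\ln\frac{2H}\varepsilon\Big\rceil,\qquad\eta=\frac{\varepsilon}{2KHCA\big(N\lceil\log_2(N\Lambda)\rceil+\lceil\log_2A\rceil\big)}.$$

For every $\mathcal H\in\mathfrak H$, every attack, every honest $i$ and every $\pi$ satisfying (6),

$$\mathbb EJ_i(\pi_i^K)\ge J_i(\pi)-\varepsilon.$$

Under Assumption 1, this takes at most

$$K(N\Lambda+A)\,\lceil2H/\eta\rceil\,n_0(3,\eta/2)\tag{11}$$

episodes per agent. Under Assumptions 2 and 3 with $\varepsilon_0=0$, it takes at most

$$K(N\Lambda+A)\,\big\lceil(2HB/\eta)^2\big\rceil^2=\Lambda\cdot\mathrm{poly}(N,A,C,H,B,1/\varepsilon).\tag{12}$$

Indeed, Lemma 3 gives $\mathcal D_i=\mathcal H$ and $m=N\Lambda$, so each term of (10) is at most $\varepsilon/2$. The episode counts follow from Propositions 1 and 2 and from $\log_2\Lambda\le N$.

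*Remark:* Assumption 1 is necessary. Any parallel algorithm with this guarantee and at least two honest agents yields a reset learner: simulate it with $\rho$ at one honest agent and $\mu$ at all other agents. Thus, when $\Lambda$ and $A$ are polynomial, *a class of MDPs is learnable with polynomially many episodes under Byzantine attacks if and only if it is so learnable by one agent with resets.*

*Remark:* The general relay uses very long messages, but the common cases are cheap. A complete graph needs no relay. On an $(f+1)$-connected graph, sending each policy along $f+1$ internally disjoint paths gives $\mathcal D_i=\mathcal H$ and $m\le(f+1)N$. With unforgeable signatures, each agent can forward the first validly signed policy that it sees from each sender in the current iteration. This gives $m\le N$ on any connected honest graph.

### E. A Common Policy

Theorem 2 gives each agent its own policy. Suppose now that a common policy is required, that at most $f<N/3$ agents are Byzantine, and that $\mathcal G$ is $(2f+1)$-connected. Under these conditions Byzantine broadcast is available [23]: all honest agents obtain the same value from a sender, and it is the true value if the sender is honest.

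After Algorithm 2, agent $i$ sets $\nu_i=d_{\rho_i}^{\pi_i^K}$. From a common $\theta^0$, the agents run $T$ steps of (3). At each step, agent $i$ broadcasts the average of $T$ estimates of $\nabla J_{\nu_i}(\pi_{\theta^t})$. Vectors of norm above $G$ are replaced by zero, and $\hat g^t$ is the mean of the $N$ resulting vectors. The common output $\bar\pi$ draws $t\in\{0,\dots,T-1\}$ uniformly at the start of an episode and follows $\pi_{\theta^t}$.

*Theorem 3:* Let Assumptions 2 and 3 hold with $\varepsilon_0=0$, and let an optimal policy satisfy (6) for every honest agent. If Algorithm 2 is run as in Theorem 2, then

$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\big(J_i^*-\mathbb EJ_i(\bar\pi)\big)\le\varepsilon+\frac{HB}{\sqrt T}+\frac{2HRGf}N.\tag{13}$$

*Remark:* The left-hand side is the global optimality gap in the average honest return, the objective of [1]. The last term does not depend on $C$, because the first phase has already solved the exploration problem. The proof is in Appendix D.

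## V. Lower Bounds

An algorithm has *budget* $n$ if, whatever messages arrive, it terminates and each agent draws at most $n$ episodes. We place no limit on computation or communication, and allow arbitrary output policies.

### A. The Environments

A *lock* of depth $D$ has actions $\{0,1\}$ and an absorbing state $\bot$. It has $D$ layers, each with states labeled $1,\dots,2X$, where $X=8D(N2^D+1)^2$. Half of the states in each layer are *live* and the others are *dead*. The live sets and a key $z\in\{0,1\}^D$ are unknown.

In layer $h<D$, action $z_h$ at a live state leads to a uniform live state of the next layer. Every other state-action pair of that layer leads to a uniform dead state of the next layer. Layer $D$ leads to $\bot$. The only nonzero reward is $1$, paid for action $z_D$ at a live state of layer $D$. We take $\gamma=1-1/(2D)$, so that $\gamma^{D-1}\ge1/2$.

We use three kinds of agents.

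- A *head* agent starts at a uniform live state of layer $1$.
- An *idle* agent starts at $\bot$.
- An *informed* agent chooses uniformly among $\bot$ and the $D$ layers. If it chooses a layer, it starts at a uniform live state there.

If an honest agent is informed, the optimal policy satisfies (6) with $C=D+1$ for agents of all three kinds.

Locks satisfy our assumptions. Let $\Theta=[0,1]^D$ and $\pi_\theta(1|s)=\theta_h$ in layer $h$. Action $z_h$ is always greedy, so (4) holds with $\theta^+=z$ and $\varepsilon_0=0$. The return is multilinear in $\theta$ with second derivatives in $[-1,1]$, so $L\le D$. To estimate the gradient, draw $h$ and $a$ uniformly and force action $a$ in layer $h$. Output $2D(2a-1)$ times the discounted return in coordinate $h$, and zero elsewhere. This estimate is unbiased, with $G=2D$.

### B. The Results

*Theorem 4:* Let $(\mathcal G,\mathfrak H)$ be any network and fault model with $\Lambda\ge2$, and consider locks of depth $D=\lceil\log_2\Lambda\rceil$. Suppose that an algorithm gives every honest agent $\mathbb EJ_i(\hat\pi_i)\ge J_i^*-1/4$, for every $\mathcal H\in\mathfrak H$ and every attack, whenever the optimal policy satisfies (6) with $C=D+1$ for all honest agents. Then its budget is at least $\Lambda/4-1$.

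*Remark:* Since $D\le N$, (12) shows that the optimal budget for this problem lies between $\Lambda/4-1$ and $\Lambda\cdot\mathrm{poly}(N)$ on every network. On a ladder it is exponential in $f$, although the honest agents are always connected. Signatures make it polynomial, so authentication can reduce the number of *episodes* exponentially.

The next result shows that cooperation, coverage and personal policies are all needed in Theorem 2.

*Proposition 4:* The following hold.

1. An isolated head agent needs budget at least $2^D/4-1$ to be $1/4$-optimal on all locks of depth $D$.
2. On the complete graph, there is a family satisfying Assumptions 2 and 3, but not (6), that is solved with one episode per agent when there is no attack. With up to $f$ Byzantine agents, $1/4$-optimality needs budget at least $\frac14\sum_{l\le f}\binom{N-1}l-1$.
3. Let $N>2f$ and allow any $f$ agents to be Byzantine. If the honest agents always output the same policy, then for any budget the left-hand side of (13) is at least $f/(2(N-f))$ on some two-state MDP with $C=1$.

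Theorem 4 and Proposition 4 are proved in Appendix E.

*Remark:* Locks also separate merging from CTM. Take a complete graph with $N\ge5$ honest agents, one informed and the others at the head. Run the algorithm of [1] with trimming parameter $1$ and zero baselines, starting from the uniform policy. Until some head agent is rewarded, all head agents have zero gradients and trim away any deviation of the informed agent. They therefore remain at the uniform policy for $\Omega(2^D/N)$ episodes in expectation. BRDP-PM needs $\mathrm{poly}(N,D)$ episodes, even if all but one of the head agents are Byzantine.

## VI. Conclusions

We have shown that the pooled coverage of the honest agents remains usable under any number of Byzantine agents, in every class of MDPs where it is usable without attack. The worst-case cost of a network is its ambiguity, up to polynomial factors. An error floor arises only when a common policy is demanded.

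Our bounds separate polynomial from exponential cost, and we have not optimized their degrees. In particular, they do not include the $1/N$ variance reduction available to homogeneous agents. Combining the two gains, and finding short relay messages for general fault models, are left open.

## Appendix A: Proofs of Proposition 1, Lemma 1 and Proposition 2

*Proposition 1.* Consider the policy that observes $s_0$ and then follows whichever of $\pi,\pi',\pi_t$ has the largest value at $s_0$. Its occupancy from $\rho$ is at most $d^\pi_\rho+d^{\pi'}_\rho+d^{\pi_t}_\rho=3\mu_t$. Assumption 1 therefore gives

$$\mathbb E[J_\rho(\pi_{t+1})\mid\pi_t]\ge J_\rho(\pi_t)+\mathbb E_{s\sim\rho}\big[\max\{V^\pi(s),V^{\pi'}(s)\}-V^{\pi_t}(s)\big]_+-\frac\eta2.$$

Take expectations and sum over $t<T$. Since $J_\rho\in[0,H]$, the average of the middle term is at most $H/T+\eta/2\le\eta$. That term dominates both shortfalls. ∎

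*Lemma 1.* We follow the usual conditional gradient analysis [27]. Write $\nabla^t=\nabla J_\nu(\pi_{\theta^t})$, and let $\theta^+$ correspond to $\theta^t$ in (4). The policy gradient theorem and $d_\nu^{\pi_{\theta^t}}\ge\nu/H$ give

$$\langle\nabla^t,\theta^+-\theta^t\rangle\ge H\,\mathbb E_{s\sim d_\nu^{\pi_{\theta^t}}}[g_{\theta^t}(s)-\varepsilon_0]\ge\mathbb E_\nu g_{\theta^t}-H\varepsilon_0.$$

By the choice of $y^t$,

$$\langle\nabla^t,y^t-\theta^+\rangle\ge\langle\nabla^t-\hat g^t,y^t-\theta^+\rangle\ge-R\|\nabla^t-\hat g^t\|.$$

Smoothness now yields

$$J_\nu(\pi_{\theta^{t+1}})-J_\nu(\pi_{\theta^t})\ge\alpha\big(\mathbb E_\nu g_{\theta^t}-H\varepsilon_0-R\|\nabla^t-\hat g^t\|\big)-\frac{L\alpha^2R^2}2.$$

Taking expectations, summing and dividing by $\alpha T=\sqrt T$ proves (5). ∎

*Proposition 2.* For any policy $\pi$, telescoping along its trajectory gives the performance difference bound [2]

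$$V^\pi(s)-V^{\pi_\theta}(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big(Q^\theta(s_t,a_t)-V^{\pi_\theta}(s_t)\big)\le\mathbb E^\pi_s\sum_{t\ge0}\gamma^tg_\theta(s_t).$$

The right-hand side is nonnegative, so it also bounds the positive part. Hence

$$\Delta_\rho(\pi,\pi_\theta)\le H\,\mathbb E_{s\sim d^\pi_\rho}g_\theta(s).\tag{14}$$

In Algorithm 1 we have $d^\pi_\rho\le2\nu$ and $d^{\pi'}_\rho\le2\nu$. The average of $T$ estimates has expected error at most $G/\sqrt T$. Lemma 1 with $b=0$ completes the proof. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Condition on a list $\mathcal L$. Each merge uses fresh episodes, so Definition 1 applies conditionally on its inputs. The triangle inequality along the path from a leaf to the root gives

$$\mathbb E\Delta_\rho\big(\pi,\mathrm{Tour}_\rho(\mathcal L)\big)\le\eta\lceil\log_2|\mathcal L|\rceil\quad\text{for each }\pi\in\mathcal L.\tag{15}$$

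Let $U$ be the value function of $\pi_i^{k+1/2}$, and define

$$u(s)=\sum_{j\in\mathcal D_i}[V_j^k(s)-U(s)]_+,\qquad v(s)=\sum_a\Big[r(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s')-V_i^{k+1}(s)\Big]_+.$$

Applying (15) to the two tournaments in (7) gives

$$\mathbb E\,\mathbb E_{\sigma_i}u\le\bar d\,\eta\lceil\log_2m\rceil,\qquad\mathbb E\,\mathbb E_{\rho_i}v\le A\eta\lceil\log_2A\rceil.$$

For all $s$ and $a$,

$$V_i^{k+1}(s)\ge r(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s')-v(s),\qquad U\ge\max_{j\in\mathcal D_i}V_j^k-u.$$

Thus (8) holds with $e_i^k(s)=v(s)+\sum_{a}\sum_{s'}P(s'|s,a)u(s')$. By the definition of $\sigma_i$, we have $\mathbb E_{\rho_i}e_i^k=\mathbb E_{\rho_i}v+A\,\mathbb E_{\sigma_i}u$, whose expectation is at most $\beta$. ∎

*Theorem 1.* Generate the process $(s_t,a_t,j_t)$ of Definition 2 independently of the execution. Let $Y_t=V_{j_t}^{K-t}(s_t)$ for $0\le t\le K$. Apply (8) to agent $j_t$ at $(s_t,a_t)$. Since $j_{t+1}\in\mathcal D_{j_t}$, for $t<K$ we obtain

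$$\mathbb EY_t\ge\mathbb E\,r(s_t,a_t)+\gamma\,\mathbb EY_{t+1}-\mathbb E\,e_{j_t}^{K-t-1}(s_t).$$

Multiply by $\gamma^t$ and sum over $t<K$. We have $\mathbb EY_0=\mathbb EJ_i(\pi_i^K)$ and $Y_K\ge0$, and the rewards from time $K$ onward are worth at most $H\gamma^K$. Therefore

$$J_i(\pi)-\mathbb EJ_i(\pi_i^K)\le H\gamma^K+\sum_{t=0}^{K-1}\gamma^t\,\mathbb E\,e_{j_t}^{K-t-1}(s_t).$$

The term $t=0$ is at most $\beta\le HC\beta$. For $t\ge1$, (9) gives $\gamma^t\mathbb P(s_t=s,j_t=j)\le HCw_j\rho_j(s)$. By independence, that term is at most

$$HC\sum_{j\in\mathcal H}w_j\,\mathbb E\,\mathbb E_{\rho_j}e_j^{K-t-1}\le HC\beta.$$

This proves (10). The two tournaments use at most $m-1$ and $A-1$ merges per iteration. ∎

## Appendix C: Proofs of Lemma 3 and Proposition 3

*Lemma 3.* Let $M=N|\mathfrak H|$. Each agent $u$ labels the walks that start at $u$. The walk of length zero is labeled with the message of $u$. In exchange $l=1,\dots,N+M$, every agent $v$ sends its neighbors the labels $\ell_v(q)$ of its walks $q$ of length $l-1$. A neighbor $u$ records the received value as $\ell_u(u,q)$, using a default if none arrives. For honest neighbors $u$ and $v$, this ensures

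$$\ell_u(u,q)=\ell_v(q).\tag{16}$$

Fix an honest agent $i$. For each $F\in\mathfrak H$ containing $i$ and each $v\in F$, fix a simple path from $i$ to $v$ inside $F$. For a walk $q$ from $v$ of length at most $M$, let $\phi_{F,v}(q)$ be the label under $\ell_i$ of that path continued by $q$. In particular, $\phi_{F,i}=\ell_i$ on these walks.

Call $F$ *plausible* if $\phi_{F,u}(u,q)=\phi_{F,v}(q)$ for all adjacent $u,v\in F$ and all walks $q$ from $v$ of length less than $M$. The candidates for agent $j$ are the values of $\phi_{F,j}$ on the walk of length zero, over all plausible $F$ containing $j$. By (16), $\phi_{\mathcal H,v}=\ell_v$ for every honest $v$. So $\mathcal H$ is plausible, and every honest message is a candidate.

Let $\mathfrak F$ be the family of plausible sets. Build the relation of Definition 3 by first identifying all pairs $(i,F)$, and then joining two distinct classes at a time as rule 2 demands. This takes fewer than $M$ steps, since there are at most $M$ pairs.

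We claim that after $t$ steps, identified pairs have functions $\phi$ that agree on all walks of length at most $M-t$. This holds for $t=0$. Suppose that step $t+1$ joins $(v,F)$ and $(v,F')$ because $(u,F)$ and $(u,F')$ are already identified. For a walk $q$ from $v$ of length at most $M-t-1$,

$$\phi_{F,v}(q)=\phi_{F,u}(u,q)=\phi_{F',u}(u,q)=\phi_{F',v}(q).$$

Transitivity completes the induction. Each copy of $j$ thus contributes one candidate, and there are at most $\Lambda$ copies. ∎

*Proposition 3.* If $F\cap F'$ contains a path from $i$ to $j$, then rule 2 applied along it gives $(j,F)\sim(j,F')$. A neighbor of $i$ therefore has at most one copy, which proves part 1.

For part 2, let $j\ne i$ be a non-neighbor of $i$. Menger's theorem gives $\kappa$ internally disjoint paths from $i$ to $j$. Each $F$ containing $i$ and $j$ contains at least $\kappa-f$ of them. Sets that give different copies of $j$ share none of them. Hence there are at most $\kappa/(\kappa-f)$ copies.

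For part 3, let $i$ be the agent at level $0$. Relate $(v,F)$ to $(v,F')$ when $F$ and $F'$ agree on all levels up to that of $v$. This equivalence relation satisfies both rules, so it contains $\sim$. The agent at level $f+1$ therefore has $2^f$ copies when $\mathfrak F=\mathfrak H$. Also $\Lambda\le|\mathfrak H|=2^f$. ∎

## Appendix D: Proof of Theorem 3

By broadcast, all honest agents hold the same $\theta^t$. Condition on the outputs of Algorithm 2, and let $\nu$ be the average of $\nu_i$ over $i\in\mathcal H$.

The mean of the honest vectors is unbiased for $\nabla J_\nu(\pi_{\theta^t})$ and has expected error at most $G/\sqrt T$. All $N$ vectors have norm at most $G$, so $\hat g^t$ differs from the honest mean by at most $2Gf/N$. Lemma 1 thus applies with $b=2Gf/N$. By (14) and (5),

$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\big(J_i(\pi_i^K)-\mathbb EJ_i(\bar\pi)\big)\le\frac HT\sum_{t=0}^{T-1}\mathbb E\,\mathbb E_\nu g_{\theta^t}\le\frac{HB}{\sqrt T}+\frac{2HRGf}N.$$

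Removing the conditioning and applying Theorem 2 proves (13). ∎

## Appendix E: Proofs of Theorem 4 and Proposition 4

A *scenario* specifies a key, an honest set, the start distributions, and an attack that does not consult the live sets. Its *blind version* has the same live/dead dynamics and rewards, but displays an independent uniform label at every visit to a layer.

*Lemma 4:* Consider $W$ scenarios with distinct keys $z^1,\dots,z^W$, in each of which $i$ is an honest head agent. Suppose that their blind versions are the same system, except for the key that determines the rewards of $i$. If an algorithm with budget $n$ makes $i$ $1/4$-optimal in expectation in every scenario and for all live sets, then $n\ge W/4-1$.

*Proof:* We may assume $n\le2^D$. Add one test episode in which $i$ runs its output policy. Since $J_i^*=\gamma^{D-1}\ge1/2$, this episode plays $z^k$ with probability at least $1/2$ in scenario $k$.

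Randomize the live sets as follows. For each layer, draw a uniform bijection from $\{\text{live},\text{dead}\}\times\{1,\dots,X\}$ to the labels. A visit has a flag, draws a uniform index, and displays the image of this pair. Reveal the bijections only as needed.

There are at most $n'=N2^D+1$ honest episodes, and each visits a layer at most once. Given the past, the pair is new with probability at least $1-n'/X$. The image of a new pair is uniform on the unused labels, and so is within total variation $n'/(2X)$ of a uniform label. A scenario can therefore be coupled with its blind version, except with probability at most $Dn'\cdot2n'/X=1/4$. In blind scenario $k$, agent $i$ thus plays $z^k$ in some episode with probability at least $1/4$.

Now consider the blind system in which $i$ is never rewarded. It coincides with blind scenario $k$ until $i$ first plays $z^k$. Hence, in this one system, each of the $W$ keys is played with probability at least $1/4$. At most $n+1$ keys are played, so $n+1\ge W/4$. ∎

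*Theorem 4.* Choose $i$, $\mathfrak F$ and $j$ attaining $\Lambda$, and list the copies of $j$ as $[j,F_1],\dots,[j,F_\Lambda]$. Agent $i$ has only one copy, so $j\ne i$.

Form a graph on all copies by joining $[u,F]$ to $[v,F]$ whenever $u,v\in F\in\mathfrak F$ are neighbors. By rule 2, a copy of $u$ is adjacent to at most one copy of each neighbor $v$. Every copy can therefore run the program of its agent, treating a neighbor with no adjacent copy as silent.

Fix distinct keys $z^1,\dots,z^\Lambda\in\{0,1\}^D$. Let $i$ be a head agent, let $[j,F_k]$ be informed in a blind lock with key $z^k$, and let all remaining copies be idle. Call this the *folded system*.

In scenario $k$, the key is $z^k$ and the honest set is $F_k$. Agent $i$ is at the head, $j$ is informed, and the other agents are idle. Pooled coverage holds with $C=D+1$. Identify each honest agent $u$ with $[u,F_k]$. The Byzantine agents jointly simulate all other copies of the folded system.

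This attack can be carried out on $\mathcal G$. Let $u$ be honest and let $v$ be its neighbor. If $v\in F_k$, the copy of $v$ adjacent to $[u,F_k]$ is $[v,F_k]$, which is the real agent $v$. If $v\notin F_k$, then $v$ is Byzantine. On the edge to $u$, it plays the copy of $v$ adjacent to $[u,F_k]$, or stays silent if there is none.

The blind version of every scenario is thus the folded system, with only the key of $i$ changed. Lemma 4 with $W=\Lambda$ proves the theorem. ∎

*Proposition 4.* Part 1 is Lemma 4 with one agent and all $2^D$ keys.

For part 2, take a lock of depth $D=N-1$ and add states $b_1,\dots,b_D$. At $b_h$, action $z_h$ pays $1$, the other action pays $0$, and both lead to $\bot$. Put $\pi_\theta(1|b_h)=\theta_h$. Assumptions 2 and 3 hold as before, with $b_h$ treated as part of layer $h$ by the gradient estimator.

Let agent $h\le D$ start at $b_h$, and let agent $N$ be at the head. Without attack, one episode per agent reveals the key. Now let $z$ be any key with at most $f$ ones. Make the agents with $z_h=1$ Byzantine, and have them behave as though $z_h=0$. The blind versions of these scenarios differ only in the key of agent $N$. Lemma 4 applies with $W=\sum_{l\le f}\binom{N-1}l$.

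For part 3, let $M_a$, for $a\in\{0,1\}$, have states $s$ and $\bot$. Only action $a$ at $s$ is rewarded, with reward $1$, and every action leads to $\bot$. Two disjoint groups $Z_0,Z_1$ of $f$ agents start at $s$, and the remaining agents start at $\bot$. Consider the execution in which each group $Z_a$ runs the algorithm on $M_a$. For each $a$, it is a valid execution on $M_a$ with $Z_{1-a}$ Byzantine, and (6) holds with $C=1$.

Some agent lies outside both groups. For some $a$, its output plays $a$ at $s$ with expected probability at most $1/2$. On $M_a$, the $f$ honest agents of $Z_a$ must output this same policy, and each loses at least $1/2$ in expectation. Averaging over the $N-f$ honest agents proves the claim. ∎
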